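# Who Has to Run the Extrapolated Policy? Optimal Time Complexity of Distributed Policy Gradient with Restricted Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

The asynchronous policy gradient methods Rennala NIGT and Malenia NIGT owe their $\varepsilon^{-7/2}$ rate to running an extrapolated policy on every agent. When policies are constrained, this policy may be inadmissible, and only some agents, such as simulators, may be allowed to run it. We determine the optimal time complexity of this problem in the stochastic-gradient oracle model, up to logarithmic factors, for arbitrary computation times and agent-specific permissions. In the homogeneous setting, with $k$ unrestricted agents among $n$ equally fast ones, the leading term is $n^{-3/4}k^{-1/4}\varepsilon^{-7/2}$. Thus a single simulator restores the exponent $7/2$, but the speedup is $n^{3/4}$ instead of $n$. In the heterogeneous setting, a single restricted agent forces the exponent $4$. We also show that the number $N$ of trajectories and the smallest possible number $U$ of inadmissible ones satisfy $N^3U=\tilde\Theta(\varepsilon^{-14})$ for $N$ between $\varepsilon^{-7/2}$ and a constant multiple of $\varepsilon^{-4}$. The lower bounds hold for all randomized methods.

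## 1 Introduction

Reinforcement learning (RL) systems often collect experience on many agents at once. These agents differ in speed, and they also differ in what they may execute. A physical system may be limited to a certified set $\Theta$ of policy parameters. A test rig may tolerate small deviations from $\Theta$, while a simulator can run anything.

This difference matters for policy gradient (PG) methods based on implicit gradient transport. Their guarantees concern the iterates $\theta_t$, but their agents execute
$$\tilde\theta_t=\theta_t+\tfrac{1-\eta}{\eta}(\theta_t-\theta_{t-1}),$$
where $\eta$ is the momentum parameter. This point is at distance of order $\sqrt\varepsilon$ from $\theta_t$, so it can leave $\Theta$ even if all iterates stay inside. We ask:

*How many agents have to run inadmissible policies, and how fast can a given team be when only some of its members may do so?*

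### 1.1 Related Work

**Gradient transport.** Arnold et al. (2019) introduced implicit gradient transport. Cutkosky & Mehta (2020) used it in NIGT to obtain the rate $\varepsilon^{-7/2}$ under Lipschitz Hessians, and Fatkhullin et al. (2023) brought it to RL. The rate $\varepsilon^{-3}$ is attainable with more information than one stochastic gradient per trajectory, namely Hessian estimates (Fatkhullin et al., 2023) or importance weights (Paczolay et al., 2026). Those methods are outside our oracle model.

**Constrained optimization.** Projected SGD uses $O(\varepsilon^{-4})$ feasible queries (Ghadimi et al., 2016). Kovalev (2025) and Jang & Lee (2026) combine extrapolation with trust-region and linear-minimization steps. He & Deng (2024) obtain $\tilde O(\varepsilon^{-7/2})$ with feasible queries, but they measure smoothness and stationarity in the local norms of a barrier. The preprint arXiv:2612.32206 proves that constraints force $\Omega(\varepsilon^{-2})$ first-order calls despite higher-order smoothness, which agrees with the $\varepsilon^{-2}$ term in our bounds. We are not aware of work on agents with different permissions, or on the number of infeasible queries that a faster stochastic rate requires.

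**The state of the art in asynchronous PG.** Our starting point is Tyurin, Spiridonov & Rudenko (2025), abbreviated TSR. They combine NIGT with the Rennala and Malenia aggregation rules of Tyurin & Richtárik (2023) and improve on Lan et al. (2024). Their theory does not answer our question for three reasons: i) every agent must run the extrapolated policy; ii) all agents use the same extrapolation length; iii) their lower bound covers only zero-respecting methods in the homogeneous setup, and does not match their upper bound.

### 1.2 Contributions

We allow agent $i$ to leave $\Theta$ by at most $\rho_i\in[0,\infty]$. We call it *restricted* if $\rho_i=0$ and *unrestricted* if $\rho_i=\infty$.

i) We give one formula, (3), for the optimal time complexity. It covers all margins, computation times and communication times, in both setups.

ii) We design two methods, Rennala DGT and Malenia DGT, which attain it up to logarithmic factors without knowing the agents' speeds (Theorem 4.1).

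iii) We prove the matching lower bound for all randomized methods (Theorem 4.2).

iv) We find the optimal trade-off between the number of trajectories and every moment of the constraint violation, when violations may be scheduled adaptively (Theorem 6.1).

**Table 1.** Optimal time complexity with $n$ agents, $h$ seconds per trajectory and communication time $\kappa$. The term $(\kappa+h)\varepsilon^{-2}$ must be added to each entry. Problem constants and logarithmic factors are omitted.

| Permissions | Homogeneous | Heterogeneous |
|---|---|---|
| All unrestricted (same expression as in TSR) | $\dfrac{h}{n\varepsilon^{7/2}}$ | $\dfrac{h}{n\varepsilon^{7/2}}$ |
| $k$ unrestricted, $n-k$ restricted | $\min\left\lbrace\dfrac{h}{n\varepsilon^4},\dfrac{h}{n^{3/4}k^{1/4}\varepsilon^{7/2}}\right\rbrace$ | $\dfrac{h(n-k)}{n^2\varepsilon^4}+\dfrac{hk}{n^2\varepsilon^{7/2}}$ |

Like the lower bound of TSR, ours treat the policy gradient as a black box. They are also worst-case over $\Theta$ and the dimension, so a particular set may be easier.

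## 2 Problem Formulation and Preliminaries

Let $J_i(\theta)$ be the expected discounted return of the policy with parameter $\theta$ in the environment of agent $i$. We consider
$$\max_{\theta\in\Theta}\Big\{J(\theta)=\frac1n\sum_{i=1}^nJ_i(\theta)\Big\},$$
where $\Theta\subseteq\mathbb R^d$ is a known closed convex set with normal cones $\mathcal N_\Theta$. The goal is to find $\theta\in\Theta$ with $\mathbb E\,s(\theta)\le\varepsilon$, where
$$s(\theta)=\operatorname{dist}\big(\nabla J(\theta),\mathcal N_\Theta(\theta)\big).$$
For $\Theta=\mathbb R^d$, this is the gradient norm.

### 2.1 Assumptions

**Assumption 2.1.** The gradient of $J$ is $L_g$-Lipschitz. The Hessian of $J_i$ is $L_{h,i}$-Lipschitz, with $\frac1n\sum_iL_{h,i}\le L_h$. The starting point $\theta_0\in\Theta$ satisfies $\sup_\Theta J-J(\theta_0)\le\Delta$.

**Assumption 2.2.** A query of agent $i$ at $\theta$ uses fresh randomness and returns a vector $g_i(\theta)$ such that
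$$\|\mathbb Eg_i(\theta)-\nabla J_i(\theta)\|\le\beta,\qquad \mathbb E\|g_i(\theta)-\mathbb Eg_i(\theta)\|^2\le\sigma^2.$$

By Propositions 2.3 and 2.4 of TSR, both assumptions hold for the truncated policy gradient when the rewards are bounded and the log-policies have bounded gradients and bounded, Lipschitz Hessians. For discount factor $\gamma$ and horizon $H$, the bias $\beta$ decays as $\sqrt H\gamma^H$. Hence $H=\tilde O(1/(1-\gamma))$ suffices for all our upper bounds.

Throughout, $L_g,L_h,\sigma>0$ and $L_g\Delta\ge16000\,\varepsilon^2$. We state the lower bounds for the gradient mapping
$$G(\theta)=L_g\|\theta^+-\theta\|,\qquad \theta^+=\Pi_\Theta\big(\theta+\nabla J(\theta)/L_g\big).$$
Since $G\le s$ (Lemma A.1), they also hold for $s$. The phrase *unit constants* means $L_g=L_h=\sigma=\Delta=1$, and $\asymp$ hides universal factors.

### 2.2 Homogeneous and Heterogeneous Setups

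In the *homogeneous setup*, $J_i=J$ for all $i$. In the *heterogeneous setup*, the $J_i$ may differ. For sample counts $N=(N_i)$ and positive numbers $a=(a_i)$, define, with $1/0=\infty$,
$$V(N,a)=\Big(\sum_iN_ia_i^2\Big)^{-1}\ \text{(homogeneous)},\qquad V(N,a)=\frac1{n^2}\sum_i\frac1{N_ia_i^2}\ \text{(heterogeneous)}.\tag{1}$$

### 2.3 Computation Times, Communication Times and Margins

**Assumption 2.3.**

- Agent $i$ may be queried only at points with $\operatorname{dist}(\theta,\Theta)\le\rho_i$.
- It handles one query at a time, and each takes $h_i>0$ seconds. In RL, $h_i=\dot h_iH$, where $\dot h_i$ is the time of one transition. A query may be aborted, in which case it returns nothing.
- A reply is delivered $\kappa\ge0$ seconds after it is computed.

A *method* chooses its queries, abortions and output using its own randomness and the replies delivered so far. It may know $\Theta$ and all the constants above. As in Theorem G.1 of TSR, a gradient must be communicated before it can affect a query.

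## 3 New Methods: Rennala DGT and Malenia DGT

Suppose that the iterate moved from $\theta$ to $\theta+v$, where $\|v\|\le\lambda$. Agent $i$ can estimate the change of its gradient by
$$\frac{g_i(\theta+av)-g_i(\theta)}{a},\qquad a\ge1.\tag{2}$$
A larger *gain* $a$ divides the variance by $a^2$. It also moves the query away from $\Theta$ and adds a bias of order $L_h(a-1)\lambda^2$. We therefore use
$$a(\rho,\lambda)=\max\Big\{1,\ \min\Big\{\frac\rho\lambda,\ \frac{\varepsilon}{L_h\lambda^2}\Big\}\Big\},\qquad a_i(\lambda)=a(\rho_i,\lambda),$$
and write $a(\lambda)$ for the vector $(a_i(\lambda))_i$.

Over short displacements, one unrestricted agent is worth many restricted ones. Over long displacements, they are equally useful, and there is time to wait for slow agents. *Dyadic gradient transport* (DGT) exploits this by working at all scales simultaneously.

Let $K$ be the smallest positive integer with $2^K\ge80KL_g\Delta/\varepsilon^2$. Set
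$$Q=40K,\qquad\alpha=\frac{\varepsilon}{QL_g},\qquad T=\Big\lceil\frac{2\Delta}{\alpha\varepsilon}\Big\rceil\le2^K,\qquad\lambda_j=\frac{2^j\varepsilon}{L_g}.$$
A *block of level* $j\in\{0,\dots,K-1\}$ is an interval $[u,u+2^j]$, where $u\geq 0$ is a multiple of $2^j$. For $0\le t<T$, put
$$e_j=2^j\max\{\lfloor(t+1)/2^j\rfloor-1,\,0\}.$$
Let $\mathcal B_t$ consist, for every $j$, of the level-$j$ blocks inside $[e_{j+1},e_j]$. These blocks tile $[0,t]$, and longer blocks lie further in the past (Lemma A.3).

> **Algorithm 1 (server).**
>
> 1. Collect samples $g_i(\theta_0)$ from all agents. Aggregate them by Algorithm 3, with all gains equal to $1$, into $d_{\rm init}$.
> 2. For $t=0,\dots,T-1$:
>    - Wait until all blocks of $\mathcal B_t$ are closed, and set $d_t=d_{\rm init}+\sum_{B\in\mathcal B_t}D_B$.
>    - Take $\theta_{t+1}\in\arg\max\{\langle d_t,\theta\rangle:\theta\in\Theta,\ \|\theta-\theta_t\|\le\alpha\}$.
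>    - Open all blocks with right endpoint $t+1$.
> 3. Return a uniformly random element of $\theta_1,\dots,\theta_T$.

> **Algorithm 2 (agent $i$).** Cycle through the levels $j=0,\dots,K-1$, skipping those with no open block. For the oldest open block $[u,u+2^j]$ of level $j$, compute one sample (2) with $\theta=\theta_u$, $v=\theta_{u+2^j}-\theta_u$ and $a=a_i(\lambda_j)$.

> **Algorithm 3 (aggregation for a block $B$ with gains $a$).** Let $N_i$ and $Y_i$ be the number and the sum of the samples delivered by agent $i$. Close $B$ as soon as $\sigma^2V(N,a)\le\varepsilon^2/Q^2$, and return
> $$D_B=\frac{\sum_ia_i^2Y_i}{\sum_ia_i^2N_i}\ \ \text{(Rennala DGT)},\qquad D_B=\frac1n\sum_i\frac{Y_i}{N_i}\ \ \text{(Malenia DGT)}.$$

With all gains equal to $1$, Algorithm 3 reduces to the rules of Tyurin & Richtárik (2023). The constrained normalized step is that of Kovalev (2025). Dyadic sums of gradient differences were used in private optimization by Asi et al. (2021). The new elements are the gains, which depend on both the agent and the scale, and the delayed tiling, which gives a block of length $2^j$ the time of $2^j$ iterations to close.

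## 4 Time Complexity in the Homogeneous Setup

Define
$$\tau(a)=\min\big\{t\ge0:\ \sigma^2V\big((\lfloor t/h_i\rfloor)_i,\,a\big)\le\varepsilon^2\big\}$$
and
$$\boxed{\ \mathcal T=\tau(\mathbf 1)+\sup_{\lambda\ge\varepsilon/L_g}\ \frac{\Delta}{\varepsilon\lambda}\Big(\kappa+\tau\big(a(\lambda)\big)\Big).\ }\tag{3}$$
A path of length $\Delta/\varepsilon$ has $\Delta/(\varepsilon\lambda)$ pieces of length $\lambda$. Carrying the gradient across one piece takes $\kappa+\tau(a(\lambda))$ seconds. The next two theorems, which hold in both setups, show that the slowest scale determines the complexity.

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold with $\beta\le\varepsilon/(2Q)$. Run Rennala DGT in the homogeneous setup, or Malenia DGT in the heterogeneous setup. Then all queries respect the margins, the output $\bar\theta$ satisfies $\mathbb E\,s(\bar\theta)\le\varepsilon$, and the method stops after $O\big(\mathcal T\log^4(L_g\Delta/\varepsilon^2)\big)$ seconds.*

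**Theorem 4.2.** *There is a universal constant $c_1>0$ such that the following holds in both setups. For all $L_g,L_h,\sigma,\Delta,\varepsilon,\kappa,(h_i),(\rho_i)$ as in Section 2, there is a product of scaled simplices $\Theta$ with this property. For every randomized method that stops within $c_1\mathcal T$ seconds, some instance satisfying Assumptions 2.1 and 2.2 with $\beta=0$ makes its output satisfy $G(\bar\theta)\ge2\varepsilon$ with probability at least $3/4$.*

We now evaluate (3).

**Corollary 4.3.** *Consider the homogeneous setup with unit constants and $h_i=h$.*

*(a) If $k$ agents are unrestricted and the others are restricted, then*
$$\mathcal T\asymp\frac{\kappa+h}{\varepsilon^2}+h\min\Big\{\frac1{n\varepsilon^4},\ \frac1{n^{3/4}k^{1/4}\varepsilon^{7/2}}\Big\}.$$

*(b) If all agents have margin $\rho$, then*
$$\mathcal T\asymp\frac{\kappa+h}{\varepsilon^2}+\frac{h}{n\varepsilon^3\max\{\varepsilon,\min\{\rho,\sqrt\varepsilon\}\}}.$$

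*Proof.* Here $\tau(a)=h\lceil1/(\varepsilon^2\sum_ia_i^2)\rceil$, so
$$\mathcal T\asymp\frac{\kappa+h}{\varepsilon^2}+\frac{h}{\varepsilon^3\inf_{\lambda\ge\varepsilon}\lambda\sum_ia_i(\lambda)^2}.\tag{4}$$
In (a), $\lambda\sum_ia_i(\lambda)^2\asymp n\lambda+k\varepsilon^2/\lambda^3$. Its infimum over $\lambda\ge\varepsilon$ is of order $n\max\{\varepsilon,(k/n)^{1/4}\sqrt\varepsilon\}$. In (b), $\lambda a(\rho,\lambda)^2$ decreases until $\lambda=\min\{\rho,\sqrt\varepsilon\}$ and equals $\lambda$ from there on. ∎

The exponents in (a) come from a division of labor. Over a distance $\lambda$, the team spends $\varepsilon^{-2}$ admissible trajectories on refreshing the gradient. In between, the unrestricted agents spend $\lambda^4\varepsilon^{-4}$ trajectories on transporting it, with probes of length $\varepsilon/\lambda$. The two workloads balance when $\lambda^4/\varepsilon^2=k/n$. Thus the fewer unrestricted agents there are, the farther they should extrapolate.

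**Unequal speeds.** With unit constants, $\tau(a)$ exceeds $(\varepsilon^2\sum_ia_i^2/h_i)^{-1}$ by an amount between $0$ and $\max_ih_i$. Let $\mathcal U\neq\emptyset$ be the set of unrestricted agents, and let the others be restricted. For all sufficiently small $\varepsilon$, the same calculation gives
$$\mathcal T\asymp\Big(\sum_{i=1}^n\frac1{h_i}\Big)^{-3/4}\Big(\sum_{i\in\mathcal U}\frac1{h_i}\Big)^{-1/4}\varepsilon^{-7/2}.$$

**Comparison with Rennala NIGT.** Suppose that all agents are unrestricted and $h_1\le\dots\le h_n$. Their common gain $a$ satisfies $\lambda a^2\ge\sqrt{\varepsilon/L_h}$. Moreover, for every $m\le n$,
$$\tau(a\mathbf 1)\le\Big(\sum_{i\le m}\frac1{h_i}\Big)^{-1}\Big(m+\frac{\sigma^2}{\varepsilon^2a^2}\Big).$$
Hence $\mathcal T$ is at most a constant times the bound in Theorem 4.4 of TSR.

It can be polynomially smaller. Take unit constants, $\kappa=0$, one agent with $h_1=1$, and $\lceil\varepsilon^{-2}\rceil$ agents with $h_i=1/\varepsilon$. Then $\tau(a(\lambda))\asymp\min\{(\lambda/\varepsilon)^4,1/\varepsilon\}$, so $\mathcal T\asymp\varepsilon^{-11/4}$, whereas their bound is of order $\varepsilon^{-3}$. This improvement also applies to $\Theta=\mathbb R^d$.

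## 5 Time Complexity in the Heterogeneous Setup

When environments differ, an unrestricted agent can transport only its own gradient.

**Corollary 5.1.** *Consider the heterogeneous setup with unit constants. If the agents in $\mathcal U$ are unrestricted and the others are restricted, then*
$$\mathcal T\asymp\frac{\kappa+\max_ih_i}{\varepsilon^2}+\frac{\sum_{i\in\mathcal U}h_i}{n^2\varepsilon^{7/2}}+\frac{\sum_{i\notin\mathcal U}h_i}{n^2\varepsilon^4}.$$

*Proof.* The function $V$ is finite only if every agent has a sample, and $\lfloor t/h_i\rfloor\asymp t/h_i$ for $t\ge h_i$. Therefore
$$\tau(a)\asymp\max_ih_i+\frac1{n^2\varepsilon^2}\sum_i\frac{h_i}{a_i^2}.$$
Over $\lambda\ge\varepsilon$, the minimum of $\lambda a_i(\lambda)^2$ is $\sqrt\varepsilon$ for $i\in\mathcal U$ and $\varepsilon$ otherwise. Within each of the two groups, it is attained at a common $\lambda$. Substituting into (3) gives the claim. ∎

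When all agents are unrestricted, this is the expression that TSR obtain for Malenia NIGT in their Theorem 5.1. It is therefore the optimal complexity of the constrained problem, including the term $\kappa\varepsilon^{-2}$. Our heterogeneous hard instances have unequal local smoothness constants, as Assumption 2.1 allows. We do not claim optimality on the smaller class in which every $J_i$ has the same constants.

## 6 How Many Inadmissible Trajectories Are Needed?

We now drop the fixed permissions. A sequential method may query $J$ anywhere, and we charge it
$$W_q=\sum_{\text{queries }\theta\notin\Theta}\operatorname{dist}(\theta,\Theta)^q,\qquad q\ge0.$$
Thus $W_0$ counts the inadmissible trajectories, and $W_1$ is the cumulative violation. Define
$$\Psi_q(N)=\begin{cases}\varepsilon^{4q-14}N^{q-3},&0\le q\le2,\\ \varepsilon^{-3q}N^{1-q},&q\ge2.\end{cases}$$

**Theorem 6.1.** *Take unit constants, $\beta=0$ and a fixed $q\ge0$. There is a universal $c_0>0$ such that the following holds for every integer $N$ with $\varepsilon^{-7/2}\le N\le c_0\varepsilon^{-4}$.*

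*(a) If a randomized method makes at most $N$ queries and achieves $\mathbb E\,G(\bar\theta)\le\varepsilon$ on all instances, then $\mathbb EW_q=\Omega(\Psi_q(N))$ on some instance.*

*(b) DGT achieves $\mathbb E\,s(\bar\theta)\le\varepsilon$ with $\tilde O(N)$ queries and $W_q=\tilde O(\Psi_q(N))$.*

For $q=0$, this is the law $N^3U=\tilde\Theta(\varepsilon^{-14})$. At the rate $\varepsilon^{-7/2}$, a constant fraction of all trajectories must be inadmissible. At the other end, projected SGD needs none, yet beating it by a sufficiently large constant factor already costs $\Omega(\varepsilon^{-2})$ of them. For $q<2$, the optimum is attained by rare, distant excursions. For $q>2$, it is attained by frequent, small ones.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- S. Arnold, P.-A. Manzagol, R. Babanezhad, I. Mitliagkas, N. Le Roux. Reducing the variance in online optimization by transporting past gradients. *NeurIPS*, 2019.
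- H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. *ICML*, 2021.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- I. Fatkhullin, A. Barakat, A. Kireeva, N. He. Stochastic policy gradient methods: improved sample complexity for Fisher-non-degenerate policies. *ICML*, 2023.
- S. Ghadimi, G. Lan, H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Math. Program.*, 2016.
- C. He, Z. Deng. Stochastic interior-point methods for smooth conic optimization with applications. arXiv:2412.12987, 2024.
- W.-J. Jang, S.-H. Lee. Accelerating LMO-based optimization via implicit gradient transport. arXiv:2605.05577, 2026.
- D. Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645, 2025.
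- G. Lan, D.-J. Han, A. Hashemi, V. Aggarwal, C. Brinton. Asynchronous federated reinforcement learning with policy gradient updates: algorithm design and convergence analysis. Preprint, 2024.
- G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165, 2026.
- A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*, 2023.
- A. Tyurin, A. Spiridonov, V. Rudenko. Asynchronous policy gradient aggregation for efficient distributed reinforcement learning. arXiv:2509.24305, 2025.
- *The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness.* arXiv:2612.32206, 2026.

## A Useful Lemmas

The first lemma is standard. The second is the trust-region argument of Kovalev (2025) in our notation.

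**Lemma A.1.** *For $\theta\in\Theta$, we have $G(\theta)\le s(\theta)$ and $s(\theta^+)\le2G(\theta)$.*

*Proof.* If $\nu\in\mathcal N_\Theta(\theta)$, then $\Pi_\Theta(\theta+\nu/L_g)=\theta$. The projection is nonexpansive, so $G(\theta)\le\|\nabla J(\theta)-\nu\|$. For the second claim, combine $\nabla J(\theta)-L_g(\theta^+-\theta)\in\mathcal N_\Theta(\theta^+)$ with $\|\nabla J(\theta^+)-\nabla J(\theta)\|\le G(\theta)$. ∎

**Lemma A.2.** *Let $E_t=\|d_t-\nabla J(\theta_t)\|$. The step of Algorithm 1 satisfies*
$$\alpha\,s(\theta_{t+1})\le J(\theta_{t+1})-J(\theta_t)+2\alpha E_t+\tfrac32L_g\alpha^2.$$

*Proof.* Put $v=\theta_{t+1}-\theta_t$. The interior of the ball meets $\Theta$, so optimality gives $d_t=\nu+\mu v$ with $\nu\in\mathcal N_\Theta(\theta_{t+1})$ and $\mu\ge0$, where $\mu=0$ unless $\|v\|=\alpha$. Since $\langle\nu,v\rangle\ge0$, we get $\alpha\|d_t-\nu\|\le\langle d_t,v\rangle$. Hence
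$$\alpha\,s(\theta_{t+1})\le\langle d_t,v\rangle+\alpha E_t+L_g\alpha^2.$$
By smoothness, $\langle d_t,v\rangle\le J(\theta_{t+1})-J(\theta_t)+\alpha E_t+L_g\alpha^2/2$. ∎

**Lemma A.3.** *For $t<T$, the family $\mathcal B_t$ tiles $[0,t]$ and contains at most two blocks of each level. The right endpoint $e$ of any of its level-$j$ blocks satisfies $e+2^j\le t+1$.*

*Proof.* We have $e_0=t$, and $e_K=0$ because $t+1\le2^K$. Let $m=\lfloor(t+1)/2^j\rfloor$. If $m\le1$, then $e_j=e_{j+1}=0$. Otherwise, $e_j-e_{j+1}=2^j(1+(m\bmod2))$ and $e_j+2^j=2^jm\le t+1$. Both $e_j$ and $e_{j+1}$ are multiples of $2^j$. ∎

## B Proof of Theorem 4.1

**Margins.** Consider a level-$j$ block with endpoints $\theta,\theta+v\in\Theta$. Then $\|v\|\le2^j\alpha=\lambda_j/Q$. Write $a_i=a_i(\lambda_j)$. By definition,
$$a_i-1\le\min\{\rho_i/\lambda_j,\ \varepsilon/(L_h\lambda_j^2)\}.$$
So the point $\theta+a_iv$ is within $(a_i-1)\|v\|\le\rho_i$ of $\theta+v\in\Theta$.

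**Error of one block.** We have
$$\frac{\nabla J_i(\theta+a_iv)-\nabla J_i(\theta)}{a_i}-\big(\nabla J_i(\theta+v)-\nabla J_i(\theta)\big)=\int_0^1\big(\nabla^2J_i(\theta+ya_iv)-\nabla^2J_i(\theta+yv)\big)v\,dy.$$
The norm of this vector is at most
$$\frac{L_{h,i}(a_i-1)\|v\|^2}{2}\le\frac{L_{h,i}}{L_h}\cdot\frac{\varepsilon}{2Q^2}.$$
In the homogeneous setup, we may take $L_{h,i}=L_h$. In the heterogeneous setup, these errors are averaged with weights $1/n$. In both cases, $D_B$ estimates $\nabla J(\theta+v)-\nabla J(\theta)$ with bias at most $\varepsilon/(2Q^2)+2\beta$.

The schedule does not depend on sampled values, so the counts $N_i$ are deterministic. Given the endpoints, the samples of the block are independent, and those of agent $i$ have variance at most $2\sigma^2/a_i^2$. Under either aggregation rule, the conditional variance of $D_B$ is therefore at most $2\sigma^2V(N,a)\le2\varepsilon^2/Q^2$.

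It follows that the expected norm of the error of $D_B$ is at most $(\sqrt2+1+\frac1{2Q})\varepsilon/Q\le3\varepsilon/Q$. The same bound holds for $d_{\rm init}$.

**Convergence.** By Lemma A.3, the exact gradient differences telescope, and
$$\mathbb EE_t\le(2K+1)\cdot\frac{3\varepsilon}Q\le\frac{9\varepsilon}{40}.$$
Summing Lemma A.2 over $t$ gives
$$\mathbb E\,s(\bar\theta)\le\frac{\Delta}{\alpha T}+\frac{18\varepsilon}{40}+\frac{3\varepsilon}{2Q}\le\Big(\frac12+\frac9{20}+\frac3{80}\Big)\varepsilon<\varepsilon.$$

**Time to close a block.** The function $V$ is nonincreasing and homogeneous of degree $-1$ in $N$. Thus counts $N_i\ge Q^2\lfloor\tau(a)/h_i\rfloor$ suffice to close a block. In particular, $d_{\rm init}$ is ready by time $t_0=\kappa+Q^2\tau(\mathbf 1)$.

One cycle of agent $i$ lasts at most $2Kh_i$ seconds. So, while a block is the oldest open one of its level, agent $i$ computes a full sample for it in every period of length $4Kh_i$. Put
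$$\delta=\frac{4KQ^2\mathcal T\varepsilon^2}{L_g\Delta}.$$
By (3), a level-$j$ block closes at most
$$\kappa+4KQ^2\tau(a(\lambda_j))\le4KQ^2\,\mathcal T\,\frac{\varepsilon\lambda_j}{\Delta}=2^j\delta$$
seconds after it becomes the oldest.

**Total time.** We show by induction that $\theta_t$ is available by time $t_0+t\delta$. Suppose this holds up to $t$.

Fix a level $j$. We claim that its block with right endpoint $e\le t$ closes by time $t_0+(e+2^j)\delta$. This follows by induction on $e$: by time $t_0+e\delta$, the block has been opened and its predecessor has closed.

By Lemma A.3, all blocks of $\mathcal B_t$ are then closed by time $t_0+(t+1)\delta$. So $\theta_{t+1}$ is available on time. The total time is at most $t_0+T\delta=O(K^4\mathcal T)$, and $K=O(\log(L_g\Delta/\varepsilon^2))$. ∎

## C Proof of the Lower Bound

We use a chain function (Carmon et al., 2020) whose next link is hidden by a Bernoulli variable (Arjevani et al., 2023), and we count time as in Tyurin & Richtárik (2023). In our chain, the probability of revealing a link grows with the distance from the query to $\Theta$, in proportion to the squared gain.

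### C.1 The function

Fix $\lambda\ge\varepsilon/L_g$, and set
$$c=16\varepsilon,\qquad\ell=1000\lambda,\qquad S=\max\{\ell,\ \varepsilon/(L_h\lambda)\}.$$
Fix an integer $M$ with $1\le M\le\Delta/(c\ell)$. For an integer $A$ chosen later, let
$$\Theta=\Big\{\theta=(x_1,\dots,x_M):\ x_j\in\mathbb R^A_+,\ \textstyle\sum_{b=1}^Ax_{j,b}=\ell\ \text{ for all }j\Big\},$$
and let $\theta_0$ be any fixed point of $\Theta$.

Fix a smooth $\omega_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Put $\omega(x)=\omega_0(\|x\|^2/R^2)$. For $m\le3$, the operator norm of $D^m\omega$ is $O(R^{-m})$, uniformly in $A$. Choose $R>\ell$, independently of $A$, so that $\|D^m\omega\|\le(2S)^{-m}$ for $m\le3$.

Draw $b_1,\dots,b_M$ independently and uniformly from $\{1,\dots,A\}$. Define
$$U_0=\ell,\qquad U_j(\theta)=S\sin(x_{j,b_j}/S)\,\omega(x_j),\qquad F_j=\frac c\ell\sum_{m=1}^jU_{m-1}U_m.$$
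Let $J=F_M$, with the conventions $F_0=0$ and $F_{M+1}=J$. Note that $F_j$ depends only on $b_1,\dots,b_j$.

**Lemma C.1.** *The function $J$ has an $L_g$-Lipschitz gradient and an $L_h$-Lipschitz Hessian, and $0\le J\le\Delta$ on $\Theta$. If $\theta\in\Theta$ and $U_M(\theta)\le\ell/8$, then $G(\theta)\ge2\varepsilon$.*

*Proof.* For $0\le m\le3$, the Leibniz rule gives
$$\|D^mU_j\|\le(3/2)^mS^{1-m},\qquad\|D^m(U_{j-1}U_j)\|\le3^mS^{2-m}.$$
The products with odd $j$ depend on disjoint groups of variables, and so do those with even $j$. Therefore
$$\|D^2J\|\le\frac{18c}\ell\le\frac\varepsilon\lambda\le L_g,\qquad\|D^3J\|\le\frac{54c}{\ell S}\le\frac{\varepsilon}{\lambda S}\le L_h.$$
Near $\Theta$, all cutoffs equal $1$. On $\Theta$, we have $x_{j,b_j}/2\le U_j\le\ell$, and so $0\le J\le c\ell M\le\Delta$.

Next, let $\theta\in\Theta$ satisfy $x_{M,b_M}<\ell/2$. Let $j$ be the first index with $x_{j,b_j}<\ell/2$. Then $U_{j-1}\ge\ell\sin\frac12$, and $U_{j+1}\ge0$ if $j<M$. Hence
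$$\frac{\partial J}{\partial x_{j,b_j}}\ge c\sin\tfrac12\cos\tfrac12\ge0.42c,$$
while the other partial derivatives in $x_j$ vanish. Moving mass from another positive coordinate of $x_j$ to coordinate $b_j$ is feasible. Along this unit direction, the derivative of $J$ is at least $0.42c/\sqrt2$. Thus $s(\theta)\ge4\varepsilon$.

Finally, suppose that $U_M(\theta)\le\ell/8$ and $G(\theta)<2\varepsilon$. Then $x_{M,b_M}\le\ell/4$ and $\|\theta^+-\theta\|<2\lambda<\ell/4$. The previous paragraph gives $s(\theta^+)\ge4\varepsilon$, which contradicts Lemma A.1. ∎

### C.2 The oracle

Fix weights $w_i\ge0$ with mean $1$, and put $J_i=w_iJ$. Assumption 2.1 holds with $L_{h,i}=w_iL_h$. In the homogeneous setup, $w_i=1$.

Fix a deadline $D$, and choose in this order
$$P=1+n+\sum_i\lfloor D/h_i\rfloor,\qquad p'=\frac1{16P},\qquad\eta=\min\Big\{\frac18,\ \frac{\sigma\sqrt{p'/2}}{3ncM}\Big\},\qquad A\ge\frac{64MPR^2}{\eta^2\ell^2}.$$
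The *progress* of $\theta$ is $j(\theta)=\max\{j\in\{0,\dots,M\}:|U_j(\theta)|>\eta\ell\}$. Put
$$a_\theta=a(\operatorname{dist}(\theta,\Theta),\lambda),\qquad p_i(\theta)=\min\{1,\ 12800\,w_i^2a_\theta^2\varepsilon^2/\sigma^2\}.$$
With $j=j(\theta)$, agent $i$ returns
$$g_i(\theta)=w_i\Big[\nabla F_j+\frac{\xi}{p_i(\theta)}\nabla(F_{j+1}-F_j)+\frac{\zeta}{p'}\nabla(J-F_{j+1})\Big](\theta).\tag{5}$$
Here $\xi\sim\mathrm{Ber}(p_i(\theta))$ and $\zeta\sim\mathrm{Ber}(p')$ are drawn independently when the query completes. If $w_i=0$, we set $\xi=0$ and $g_i=0$. We call a query with $\xi=1$ a *success*.

**Lemma C.2.** *The oracle (5) satisfies Assumption 2.2 with $\beta=0$. If $M=1$, this remains true with $a_\theta$ replaced by $1$.*

*Proof.* Unbiasedness is immediate, and there is no noise if $j=M$. Let $j<M$ and $\rho=\operatorname{dist}(\theta,\Theta)$. Then
$$|U_j|\le\min\{S,\ell+\rho\}\le\ell+\min\{\rho,\varepsilon/(L_h\lambda)\}\le2\ell a_\theta.$$
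For $j=0$, the bound $|U_j|\le 2\ell a_\theta$ also holds with $a_\theta$ replaced by $1$.

We have $|U_m|\le\eta\ell$ for $m>j$, and $\|\nabla U_m\|\le3/2$ for all $m$. Consequently,
$$\|\nabla(F_{j+1}-F_j)\|\le\tfrac32c(2a_\theta+1)\le80\varepsilon a_\theta,\qquad\|\nabla(J-F_{j+1})\|\le3c\eta M.$$
By the choice of $p_i$ and $\eta$, and since $w_i\le n$, each of the two random terms of (5) has variance at most $\sigma^2/2$. ∎

### C.3 Randomized methods must follow the chain

Fix a method that stops by time $D$. We couple its real run with an *ideal run*. The two runs share the method's randomness and the uniform variables that generate the coins.

In the ideal run, let $u_0=0$. For $m<M$, let $u_{m+1}$ be the first delivery time of a success that was started at or after $u_m$, or $\infty$ if there is none. Set $u_{M+1}=\infty$. A query started in $[u_m,u_{m+1})$ is answered by (5) with two changes: $\zeta=0$, and the progress is computed from $U_0,\dots,U_m$ only.

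**Lemma C.3.** *There is an event $\mathcal E$ of probability at least $7/8$ on which the two runs coincide up to time $D$. On $\mathcal E\cap\{u_M>D\}$, the output satisfies $G(\bar\theta)\ge2\varepsilon$.*

*Proof.* Consider an ideal query started in $[u_m,u_{m+1})$. If $\xi=0$, its reply involves only $b_1,\dots,b_m$. If $\xi=1$, it may also involve $b_{m+1}$, but it is delivered no earlier than $u_{m+1}$. The functions $p_i$ do not depend on the hidden indices. Hence $u_j$, and all decisions of the ideal run made before $u_j$, do not depend on $b_j$.

For each $j\ge1$, collect the points of the ideal queries that were started before $\min\{u_j,D\}$ and were not aborted before that time. Add the output if $u_j>D$. This collection has at most $P$ points and is independent of $b_j$.

For a fixed point, the inequality $|U_j|>\eta\ell$ requires both $\|x_j\|\le2R$ and $|x_{j,b_j}|>\eta\ell$. So it holds for at most $4R^2/(\eta\ell)^2$ values of $b_j$. By the union bound, it holds for some $j$ and some point of the $j$th collection with probability at most
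$$\frac{4MPR^2}{\eta^2\ell^2A}\le\frac1{16}.$$
Also, some query completed by time $D$ has $\zeta=1$ with probability at most $Pp'=1/16$.

Let $\mathcal E$ be the event that neither happens. On $\mathcal E$, the true progress of every query completed by time $D$ equals its ideal progress. By induction over the deliveries, the runs coincide. If in addition $u_M>D$, then $U_M(\bar\theta)\le\eta\ell\le\ell/8$, and Lemma C.1 applies. ∎

### C.4 Proof of Theorem 4.2

First let $\varepsilon/L_g\le\lambda\le\Delta/(16000\varepsilon)$. Take $M=\lfloor\Delta/(16000\varepsilon\lambda)\rfloor$ and $a=a(\lambda)$. Put $N_i=\lfloor\tau(a)/(2h_i)\rfloor$. By the definition of $\tau$, we have $1/V(N,a)<\sigma^2/\varepsilon^2$.

Choose the weights so that
$$\sum_iN_ia_i^2w_i^2=1/V(N,a).\tag{6}$$
In the homogeneous setup, $w_i=1$ satisfies (6). In the heterogeneous setup, take $w_i$ proportional to $1/(N_ia_i^2)$ if all $N_i$ are positive. Otherwise, put all the weight on one agent with $N_i=0$, so that both sides of (6) vanish.

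Let $\tau'=2^{-19}\tau(a)$ and $D=\frac M2(\kappa+\tau')$. Call $m\in\{0,\dots,M-1\}$ *short* if $u_m<\infty$ and $u_{m+1}\le u_m+\kappa+\tau'$. This requires a success that is started and completed within $[u_m,u_m+\tau']$.

Agent $i$ completes at most $\lfloor\tau'/h_i\rfloor\le2^{-18}N_i$ such queries. Each has a fresh coin, and each satisfies $a_\theta\le a_i$ because of the margin. By (6),
$$\mathbb P(m\text{ is short})\le2^{-18}\cdot12800\,\frac{\varepsilon^2}{\sigma^2}\sum_iN_ia_i^2w_i^2\le\frac1{16}.$$
By Markov's inequality, fewer than $M/2$ indices are short with probability at least $7/8$. In that case, $u_M>D$. Lemma C.3 now gives $\mathbb P(G(\bar\theta)\ge2\varepsilon)\ge3/4$. This probability is an average over $(b_j)$, so some fixed choice achieves at least $3/4$. We have proved the lower bound
$$D=\Omega\Big(\frac{\Delta}{\varepsilon\lambda}\big(\kappa+\tau(a(\lambda))\big)\Big).$$

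Next, repeat the argument with $\lambda=\varepsilon/L_g$, $M=1$ and all gains replaced by $1$, as Lemma C.2 permits. This gives the lower bound $\Omega(\kappa+\tau(\mathbf 1))$, which covers the first term of (3). Since $\tau(a(\lambda))\le\tau(\mathbf 1)$, it also covers all $\lambda>\Delta/(16000\varepsilon)$. One of these constructions therefore has $D\ge c_1\mathcal T$. ∎

## D Proof of Theorem 6.1

**(a)** Take $c_0=10^{-10}$ and $\lambda=c_0/(\varepsilon^3N)\ge\varepsilon$. Use Section C with one unrestricted agent, $h_1=w_1=1$, $\kappa=0$, $D=N$, and
$$M=\Big\lfloor\frac1{16000\,\varepsilon\lambda}\Big\rfloor\ge\frac{N\varepsilon^2}{32000\,c_0}.$$
By Markov's inequality, $\mathbb P(G(\bar\theta)<2\varepsilon)\ge1/2$. Lemma C.3 then implies $\mathbb P(\mathcal E\cap\{u_M\le D\})\ge3/8$. On this event, the real run has at least $M$ successes.

The expected number of successes equals the expected sum of their probabilities. Summing over the queries of the real run, we obtain
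$$12800\,\varepsilon^2\,\mathbb E\sum_\theta a_\theta^2\ge\frac{3M}8\ge25600\,\varepsilon^2N.$$
Write $\rho_\theta=\operatorname{dist}(\theta,\Theta)$. Since $a_\theta^2\le1+\min\{\rho_\theta,\varepsilon/\lambda\}^2/\lambda^2$ and there are at most $N$ queries,
$$\mathbb E\sum_\theta\min\{\rho_\theta,\varepsilon/\lambda\}^2\ge N\lambda^2.\tag{7}$$

For $q\le2$ and $\rho>0$, we have $\min\{\rho,\varepsilon/\lambda\}^2\le(\varepsilon/\lambda)^{2-q}\rho^q$. Thus (7) yields
$$\mathbb EW_q\ge N\lambda^{4-q}\varepsilon^{q-2}=c_0^{4-q}\Psi_q(N).$$
For $q\ge2$, pad the sum with zeros to $N$ terms. Jensen's inequality and (7) give $\mathbb EW_q\ge N\lambda^q=c_0^q\Psi_q(N)$. In either case, the bound holds for some fixed $(b_j)$.

**(b)** Put $\mu=1/(\varepsilon^3N)\in[\varepsilon,\sqrt\varepsilon]$. We simulate Rennala DGT with virtual agents, taking $h_i=1$ and $\kappa=0$. By Theorem 4.1, each agent makes $\tilde O(\mathcal T)$ queries.

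For $q\ge2$, use one agent with margin $\mu$. Corollary 4.3(b) gives $\mathcal T=O(N)$. Hence $W_q=\tilde O(N\mu^q)=\tilde O(\Psi_q(N))$.

For $q<2$, use $n=\lceil\varepsilon^2/\mu^4\rceil\le2\varepsilon^2/\mu^4$ agents. The first has margin $\varepsilon/\mu$, and the others are restricted. If $\lambda\ge\mu$, then $\lambda\sum_ia_i(\lambda)^2\ge n\mu$. If $\lambda\le\mu$, then $a_1(\lambda)\ge\varepsilon/(\mu\lambda)$, so
$$\lambda\sum_ia_i(\lambda)^2\ge\frac{\varepsilon^2}{\mu^3}\ge\frac{n\mu}2.$$
By (4), $\mathcal T=O(\varepsilon^{-2}+N/n)$. Since $N/n\asymp\mu^3/\varepsilon^5\ge\varepsilon^{-2}$, we get $\mathcal T=O(N/n)$. The total number of queries is therefore $\tilde O(N)$.

Only the first agent leaves $\Theta$. It makes $\tilde O(\mu^3/\varepsilon^5)=\tilde O(\varepsilon^{-14}N^{-3})$ queries, each within distance $\varepsilon/\mu=N\varepsilon^4$ of $\Theta$. Hence $W_q=\tilde O(\varepsilon^{4q-14}N^{q-3})$. ∎
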